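# Availability-Gated Approximate Linear Programs for Network Revenue Management: Sharp Limits on Strength and Computation

Claude

*Autonomous unpublished manuscript*

The separable piecewise linear (SPL) approximation gives a standard upper bound in network revenue management. Zhang, Samiedaluie, and Zhang (2022) refine it by *gating*: the value assigned to a product drops to zero once one of its resources sells out. Because the gated approximate linear program (ALP) appears intractable, they solve the ungated one instead. We ask how much this substitution weakens the bound, and whether any efficient method could lose less. We answer both questions exactly, in the worst case over networks with independent demand in which every resource is also sold on its own and has at least $c\ge2$ units. The SPL bound is at most $c/(c-1)$ times the gated bound. This ratio is approached on networks with long itineraries, and approximating the gated bound within any smaller constant factor is NP-hard. If the gates watch the last $d<c$ units of each resource, the threshold becomes $c/(c-d)$. We also study hub-and-spoke networks with one seat per leg and three periods, where the dynamic program is solvable in polynomial time. There the gated ALP is NP-hard and has no polynomial-size reformulation with price-independent constraints.

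*Key words*: Approximate Dynamic Programming, Network Revenue Management, Hardness of Approximation, Extended Formulations

## 1. Introduction

In network revenue management (NRM), a seller holds limited stocks of several resources and decides, request by request, whether to sell products that consume them. The dynamic program has one state variable per resource and is usually too large to solve. An approximate linear program (ALP) confines the value function to the span of chosen basis functions and returns an upper bound on the optimal expected revenue (de Farias and Van Roy 2003, Adelman 2007).

The benchmark among these bounds comes from the separable piecewise linear (SPL) approximation (Farias and Van Roy 2007, Meissner and Strauss 2012). It equals the Lagrangian bound of Topaloglu (2009) and is the value of a polynomial-size *reduced program* (Vossen and Zhang 2015, Kunnumkal and Talluri 2016). However, a separable function cannot express that a seat loses value when a connecting flight fills up. Non-separable remedies include minima of single-resource value functions (Zhang 2011), functions of subnetworks (Laumer and Barz 2023), and adaptively generated basis functions (Adelman et al. 2025). Ma et al. (2020) obtain a policy guarantee from basis functions that vanish when a product becomes unavailable.

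Zhang et al. (2022) combine availability with the SPL approximation. They split the SPL coefficients by product and multiply each product's share by the indicator that the product can still be sold. We call this indicator a *gate*. They argue that the ALP with gates is more accurate than the SPL program, but judge it impractical. They therefore solve the ungated program and insert the gates afterward, when forming bid prices. This leaves two questions. How much tighter would the gated bound have been? Could a better polynomial-time method recover part of the difference?

Our main result gives the same number for both. Suppose that every resource is also sold on its own and has at least $c\ge 2$ units. The largest possible ratio of the SPL bound to the gated bound is exactly $c/(c-1)$, as a supremum over all networks. Unless P = NP, no polynomial-time algorithm approximates the gated bound within a smaller constant factor. In this worst-case sense, solving the ungated program is optimal. The result extends to deeper gates, which record whether a product can be sold $1,2,\dots,d$ more times. For $d<c$, the threshold is then $c/(c-d)$.

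The instances behind this threshold have very long itineraries, so we also consider the hub-and-spoke networks used by Zhang et al. (2022). They conclude that the gated ALP has no compact reformulation because a sufficient condition of Vossen and Zhang (2015) fails. We give a proof, for reformulations whose constraints do not depend on prices. With one seat per leg and three periods, every such reformulation has super-polynomial size in the worst case, and computing the gated bound is NP-hard. On these instances the approximation is harder than the dynamic program it approximates. We also show that the comparison with the SPL bound in their Theorem 1 needs a hypothesis. Without single-resource products, gating can worsen the bound by an unbounded factor.

The earlier hardness results that we know for ALPs in NRM arise from customer choice (e.g., Kunnumkal and Talluri 2015). Here demand is independent, and the difficulty comes from the basis functions. Hardness of the underlying problem does not transfer automatically, since an ALP may overestimate the optimal revenue. Our main reduction starts from a theorem of Chan (2016). It uses the partition systems of Feige (1998), in the manner of the set packing reductions of Hazan et al. (2006) and Lee et al. (2024). The new ingredient is a gated function that satisfies the Bellman inequalities at every state and certifies that the last $d$ units are nearly worthless. Our hub-and-spoke reduction is related to the hardness of matching first and second moments of binary variables (Pitowsky 1991).

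Section 2 defines the model and the bounds. Section 3 establishes the threshold, Section 4 treats unit capacities, and Section 5 concludes. The proofs are in Appendix EC.1.

## 2. Preliminaries: Separable and Gated ALPs

Write $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the all-ones vector. Resource $i\in[I]$ has integer capacity $c_i\ge1$, and $c_{\min}=\min_i c_i$. Product $j\in[J]$ has price $f_j\ge0$ and uses one unit of each resource in a nonempty set $\mathbf a^j$, which we identify with its incidence vector. A product that uses a single resource is *local*. In period $t\in[T]$, product $j$ is requested with probability $\lambda_{t,j}$, where $\sum_j\lambda_{t,j}\le1$. Periods are independent.

The state spaces are $\mathcal X_1=\{\mathbf c\}$ and $\mathcal X_t=\{\mathbf x\in\mathbb Z^I:\mathbf 0\le\mathbf x\le\mathbf c\}$ for $t\ge2$. Define

$$
(\mathcal T_t g)(\mathbf x)=g(\mathbf x)+\sum_{j:\,\mathbf a^j\le \mathbf x}\lambda_{t,j}\big[f_j+g(\mathbf x-\mathbf a^j)-g(\mathbf x)\big]^+. \tag{1}
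$$

We call the expression in brackets the *surplus* of the request. The operator $\mathcal T_t$ is monotone, being a maximum of expectations over acceptance decisions. The value functions satisfy $v_t=\mathcal T_tv_{t+1}$ with $v_{T+1}=0$, and we write $v^*=v_1(\mathbf c)$.

For a linear space $\mathcal G$ of functions that contains the constants, the ALP is

$$
\text{(ALP)}\qquad \min\ g_1(\mathbf c)\quad\text{s.t.}\quad g_t\in\mathcal G,\quad g_t\ge \mathcal T_tg_{t+1}\ \text{on }\mathcal X_t\quad(t\in[T]),\qquad g_{T+1}=0 .
$$

By monotonicity, every feasible solution satisfies $g_t\ge v_t$ on $\mathcal X_t$. We will bound the optimal value using the following certificate.

**Lemma 1.** *If $G\in\mathcal G$ is nonnegative and $\mathcal T_tG\le G+\Delta$ at all states and in all periods, then the value of (ALP) is at most $G(\mathbf c)+T\Delta$.*

The SPL bound $z_P$ is the value of (ALP) when $\mathcal G$ consists of the separable functions $\theta+\sum_i\sum_{k=1}^{x_i}V_{i,k}$. The ungated product-based program of Zhang et al. (2022) has the same value (their Proposition 1). We use the following representation (Vossen and Zhang 2015, Kunnumkal and Talluri 2016):

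$$
z_P(\mathbf c)=\min_{\varphi}\ \sum_i\vartheta_i^{\varphi}(c_i). \tag{2}
$$

Here $\varphi\ge0$ ranges over the price splits with $\sum_{i\in\mathbf a^j}\varphi_{t,i,j}=f_j$ for all $t$ and $j$. The term $\vartheta_i^\varphi(k)$ is the optimal expected revenue from $k$ units of resource $i$ alone, when each product $j$ using $i$ arrives with probability $\lambda_{t,j}$ and pays $\varphi_{t,i,j}$.

For an integer $d\ge1$, let $\mathcal G_d$ consist of the functions

$$
\theta+\sum_{\ell=1}^d\sum_j\mathbb 1(\mathbf x\ge\ell\,\mathbf a^j)\sum_{i\in\mathbf a^j}\sum_{k=1}^{x_i}W_{\ell,i,j,k}. \tag{3}
$$

The value $z_d$ of the corresponding ALP is the *gated bound of depth $d$*. The case $d=1$ is approximation (17) of Zhang et al. (2022).

Two facts about $\mathcal G_d$ are used repeatedly. First, it contains each gate $\mathbb 1(\mathbf x\ge\ell\mathbf a^j)$ with $\ell\le d$, as one sees by taking a single weight with $k=1$. Second, it contains all separable functions if every resource has a local product.

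**Example 1.** If $T=2$, then $v_2(\mathbf x)=\sum_j\lambda_{2,j}f_j\mathbb 1(\mathbf x\ge\mathbf a^j)$ lies in $\mathcal G_1$, so $z_1=v^*$. In the two-period example of Talluri and van Ryzin (1998), this gives $z_1=440$. The SPL bound is $470$ (Zhang et al. 2022).

We measure input size with $T$ and the capacities written in unary, so $z_P$ is computable in polynomial time. An algorithm *approximates $z_d$ within a factor $\gamma$* if it always returns a number in $[z_d,\gamma z_d]$.

## 3. The Value of Gating

This section determines the worst-case ratio $z_P/z_d$ and the best polynomial-time approximation factor for $z_d$. Section 3.1 bounds both from above. Section 3.2 shows that the bound is sharp.

### 3.1. Gates Are Worth at Most $d$ Units of Each Resource

While every resource has at least $d$ units, all gates in (3) are open and the function is separable. A feasible gated solution therefore contains a feasible SPL solution for a smaller network.

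**Theorem 1.** *If $c_{\min}>d$, then*

$$
z_d(\mathbf c)\ \ge\ z_P(\mathbf c-d\mathbf 1)\ \ge\ \Big(1-\frac d{c_{\min}}\Big)z_P(\mathbf c).
$$

*If every resource has a local product, then $z_d(\mathbf c)\le z_P(\mathbf c)$ for all capacities.*

Suppose that capacities and horizon grow proportionally, with prices and $d$ fixed. The improvement $z_P-z_d\le d\,z_P/c_{\min}$ then stays bounded. Whenever the SPL error $z_P-v^*$ grows without bound, gating removes at most a vanishing share of it.

The assumption on local products cannot be dropped.

**Proposition 1.** *For every $n\ge1$ there is an instance with unit capacities and $n$ two-resource products such that $v^*=z_P=1$ and $z_1\ge n/2$.*

Theorem 1 of Zhang et al. (2022) asserts, without this assumption, that the gated approximation has the smaller error at every state. For $n\ge3$, Proposition 1 is a counterexample at the initial state. Their test networks do have local products, and for such networks Theorem 1 above confirms the comparison at the initial state.

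### 3.2. A Matching Gap and Hardness Result

Theorem 1 holds for a simple reason, and one might expect it to be loose. Our main result shows that it is not.

**Theorem 2.** *Fix integers $1\le d\le c$ and $\varepsilon>0$. There is a constant $L$ for which the following hold among instances with all capacities equal to $c$, a local product for every resource, at most $L$ resources per product, and stationary arrivals.*

*(a) Some instance has $z_P\ge(1-\varepsilon)cI$ and $z_d\le(c-d+\varepsilon)I$.*

*(b) It is NP-hard to distinguish instances with $v^*\ge(1-\varepsilon)cI$ from instances with $z_d\le(c-d+\varepsilon)I$.*

In these instances every unit sold earns one dollar. Part (b) thus separates networks in which a policy sells almost everything from networks in which the gated ALP proves that almost $d$ units per resource go unsold.

**Corollary 1.** *Fix $1\le d<c$. Consider all instances with $c_{\min}\ge c$ and a local product for every resource.*

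*(a) The supremum of $z_P/z_d$ is $c/(c-d)$.*

*(b) The SPL bound approximates $z_d$ within a factor $c/(c-d)$. Unless P = NP, no polynomial-time algorithm achieves a smaller constant factor.*

*For $d=c$, the supremum is infinite, and no constant factor is achievable unless P = NP.*

The construction arranges resources in blocks, each representing a variable of a constraint satisfaction problem. Each label of the variable cuts the block into equal slices, and slices for different labels overlap as independent events do. A product takes one slice from each of many blocks, with labels that satisfy a constraint. If a good labeling exists, the seller can use one label per block and sell almost everything.

Suppose instead that no good labeling exists. Once a small part of a block runs low, all but a short list of labels spread their demand over that part and push it toward stockout. Few requests can match the short lists in three blocks, since otherwise the lists would yield a good labeling. A quadratic potential in each block turns this observation into a certificate for Lemma 1.

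The certificate uses only the gates of one- and two-resource products. For simplicity these products have no demand. They can be given positive demand in one extra period at a tiny price, which changes $v^*$, $z_P$, and $z_d$ by at most that price.

## 4. Networks with Unit Capacities

Theorem 1 gives no lower bound on $z_1$ when some resource has a single unit. This section studies unit capacities, first for general networks and then for hub-and-spoke networks.

### 4.1. Dependence on the Length of Itineraries

With unit capacities, the best approximation factor grows linearly in the number of resources per product.

**Proposition 2.** *Consider instances with unit capacities, a local product for every resource, and at most $L$ resources per product. Then $z_1\le z_P\le(L+1)z_1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and all sufficiently large $L$, no polynomial-time algorithm approximates $z_1$ within a factor $(L-1)/(12+\varepsilon)$.*

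The proof shows that two-resource gates make the ALP exact on an encoding of set packing.

### 4.2. Hub-and-Spoke Networks

A hub-and-spoke network with $N$ spokes has one inbound and one outbound leg per spoke. Its products are the single legs and all pairs of an inbound and an outbound leg of different spokes.

Fix the network, capacities, and arrival probabilities. A *reduced program* for $z_1$ is a polyhedron $Y$ with a linear map $\Pi$, both independent of the prices, such that

$$
z_1=\max_{\mathbf y\in Y}\ \mathbf f^{\top}\Pi\mathbf y\qquad\text{for all }\mathbf f\ge\mathbf 0. \tag{4}
$$

Its size is the number of inequalities describing $Y$. The reduced programs for $z_P$ in Vossen and Zhang (2015) and Zhang et al. (2022) have this form.

**Theorem 3.** *Consider hub-and-spoke instances with one seat per leg and $T=3$.*

*(a) Computing $z_1$ is strongly NP-hard.*

*(b) For infinitely many $N$, there are arrival probabilities for which every reduced program for $z_1$ has size $2^{\Omega(N/\log N)}$.*

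Part (b) needs no complexity assumption. By Example 1, three is the smallest number of periods for which the theorem can hold.

With three periods, only $O(J^3)$ states are reachable, so $v^*$ is computable in polynomial time. The ALP is harder because its constraints also cover unreachable states. It may replace the true state distribution by any other with the same first moments and the same inbound–outbound second moments. In our instances, the best replacement encodes a maximum stable set.

## 5. Conclusion

We have determined how much availability gates can improve the SPL bound. With local products and at least $c$ units of each resource, gates of depth $d<c$ gain at most a factor $c/(c-d)$. That factor is sharp, and it is NP-hard to approximate the gated bound more closely than the SPL bound already does. The gated ALP remains intractable on three-period hub-and-spoke networks with one seat per leg.

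Several questions remain. The constant $L$ in Theorem 2 is enormous, and we do not know the sharp ratio for two-leg itineraries. The complexity of the gated ALP on hotel networks with several rooms is also open. Finally, our results concern bounds. They do not limit what gates can contribute to a bid-price policy.

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

Set $g_t=G+(T+1-t)\Delta$ for $t\le T$. The constraints for $t<T$ hold because $\mathcal T_t$ commutes with adding constants. For $t=T$, we have $g_T\ge\mathcal T_TG\ge\mathcal T_T0$, since $G\ge0$. $\square$

### EC.1.2. Proof of Theorem 1

Let $g$ be feasible for the gated ALP. Put $\tilde g_t(\mathbf y)=g_t(\mathbf y+d\mathbf 1)$ for $\mathbf 0\le\mathbf y\le\mathbf c-d\mathbf 1$. All gates are open at $\mathbf y+d\mathbf 1$, so $\tilde g_t$ is separable.

Every product available at $\mathbf y$ is available at $\mathbf y+d\mathbf 1$, and the summands in (1) are nonnegative. Hence

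$$
\tilde g_t(\mathbf y)\ge(\mathcal T_tg_{t+1})(\mathbf y+d\mathbf 1)\ge(\mathcal T_t\tilde g_{t+1})(\mathbf y).
$$

Thus $\tilde g$ is feasible for the SPL program with capacities $\mathbf c-d\mathbf 1$, and has the same objective value. This proves the first inequality.

For the second, fix a price split $\varphi$ and a resource $i$. Draw a uniformly random $d$-element subset of $[c_i]$. Simulate an optimal single-resource policy for $c_i$ units, but decline its $k$-th sale whenever $k$ is in the subset. This uses at most $c_i-d$ units and keeps each sale with probability $1-d/c_i$. Therefore

$$
\vartheta_i^\varphi(c_i-d)\ge(1-d/c_{\min})\,\vartheta_i^\varphi(c_i).
$$

Sum over $i$ and apply (2).

The last claim holds because $\mathcal G_d$ then contains all separable functions. $\square$

### EC.1.3. Proof of Proposition 1

Take resources $0,1,\dots,n$ and $T=n$. Product $j\in[n]$ uses $\{0,j\}$, has price 1, and is requested with certainty in period $j$. Clearly $v^*=1$. Lemma 1 with $G(\mathbf x)=x_0$ and $\Delta=0$ gives $z_P=1$.

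A feasible gated solution has the form $g_t(\mathbf x)=F_t(\mathbf y)$, where $y_j=x_0x_j$ and $F_t$ is affine on $\mathbb R^n$. Every $\mathbf y\in\{0,1\}^n$ occurs, and any sale moves $\mathbf y$ to $\mathbf 0$.

For $2\le t\le n+1$, let $\mathbf u^t$ be the incidence vector of $\{1\}\cup\{t,\dots,n\}$. Averaging the constraints for accepting and rejecting in period 1 gives

$$
F_1(\mathbf 1)\ge\tfrac12+F_2(\mathbf u^2/2).
$$

For $2\le t\le n$, we have $\mathbf u^t=\mathbf e_t+\mathbf u^{t+1}$, where $\mathbf e_t$ is the $t$-th unit vector. Accepting at $\mathbf e_t$ and rejecting at $\mathbf u^{t+1}$ gives

$$
\begin{aligned}
F_t(\mathbf u^t/2)&=\tfrac12F_t(\mathbf e_t)+\tfrac12F_t(\mathbf u^{t+1})\\
&\ge\tfrac12\big(1+F_{t+1}(\mathbf 0)\big)+\tfrac12F_{t+1}(\mathbf u^{t+1})=\tfrac12+F_{t+1}(\mathbf u^{t+1}/2).
\end{aligned}
$$

Since $F_{n+1}=0$, it follows that $F_1(\mathbf 1)\ge n/2$. $\square$

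### EC.1.4. Proof of Theorem 2

An $r$-CSP over $[R]$ is a list of constraints. Each constraint names $r$ distinct variables and a set of accepted label tuples in $[R]^r$. The *value* is the largest fraction of constraints satisfied by one labeling of the variables. We use the following theorem of Chan (2016), in the form given by Lee et al. (2024, Theorem 4.2 and Remark 2.2).

**Theorem EC.1 (Chan).** *For every $r\ge3$ there is a constant $\kappa\ge1$ with the following property. For every prime $R\ge r$ and every $\eta>0$, it is NP-hard to distinguish $r$-CSPs over $[R]$ of value at least $1-\eta$ from those of value at most $\kappa R^{2-r}$.*

We also need an elementary estimate.

**Lemma EC.1.** *A counter starts at 0 and never exceeds an integer $M\ge1$. In each period in which it is below $M$, it increases by one with conditional probability at least $p$, and otherwise stays put. After $T$ periods, its expectation is at least $M(1-e^{-Tp/M})$.*

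*Proof:* Let $U$ be the distance of the counter from $M$. In one period, $U$ falls in conditional expectation by at least $p\,\mathbb 1(U>0)\ge pU/M$. Hence its final expectation is at most $M(1-p/M)^T$. $\square$

*Step 1: The instance.* Let $\eta=\min\{1/2,\ \varepsilon/(6c)\}$. Define thresholds

$$
\tau_d=\eta,\qquad\tau_{\ell-1}=\tau_\ell^3/8\quad(2\le\ell\le d).
$$

Choose an integer $h\ge1/\tau_1$, so that $h\ge2$ and $1/h\le\tau_1\le\dots\le\tau_d=\eta$. Let $r=h^3$, and take $\kappa$ from Theorem EC.1. Choose a prime $R\ge\kappa\,2^{r+6}h^{r+10}$, and set $B=h^R$. All these numbers depend only on $c$, $d$, and $\varepsilon$.

Consider an $r$-CSP over $[R]$ with $m$ constraints, in which variable $\nu$ occurs $m_\nu\ge1$ times. Give $\nu$ a collection of $hm_\nu$ *blocks*. Each block consists of $B$ resources of capacity $c$, indexed by the points $\omega\in[h]^R$. The number of resources is $I=hrmB$.

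For a block $\beta$, a label $\alpha\in[R]$, and $q\in[h]$, define the *slice*

$$
S(\beta,\alpha,q)=\{\omega\in\beta:\omega_\alpha=q\}.
$$

It contains $B/h$ resources.

There are $T=cmR^rh^{r+3}$ periods. In each period, draw uniformly at random:

- a constraint $e$, with variables $\nu_1,\dots,\nu_r$;
- a block $\beta_s$ of $\nu_s$ for each $s\in[r]$, independently;
- a label tuple $(\alpha_1,\dots,\alpha_r)\in[R]^r$ and an index $q\in[h]$, independently of the rest.

If $e$ does not accept the tuple, nobody arrives. Otherwise a customer requests the product $\bigcup_sS(\beta_s,\alpha_s,q)$. Each such outcome is a separate product. It uses $L=rB/h=h^2B$ resources and has price $L$.

Finally, add a product with no demand for each single resource, and for each pair of resources in a common block. The instance has size polynomial in $m$.

*Step 2: If the CSP has value at least $1-\eta$, then $v^*\ge(1-3\eta)cI$.* Fix an optimal labeling $\sigma$ and let $M=c(h-1)$. Consider the policy that accepts a request exactly when three conditions hold: it is feasible, its labels agree with $\sigma$, and fewer than $M$ requests with the same pair $(e,q)$ have been accepted.

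In a block $\beta$ of $\nu$, this policy sells only the disjoint slices $S(\beta,\sigma(\nu),q)$, $q\in[h]$. Each of them acts as one resource with $c$ units.

For fixed $\nu$ and $q$, the $hm_\nu$ such slices hold $chm_\nu$ units, and at most $Mm_\nu$ units are ever sold. At least $cm_\nu$ units remain. So at all times at least $m_\nu$ of these slices, a fraction $1/h$, are not sold out.

Let $\sigma$ satisfy $e$. While the count for $(e,q)$ is below $M$, it increases in each period with conditional probability at least $p=(mR^rh)^{-1}h^{-r}$. We have $Tp/M=h^2/(h-1)\ge h$. By Lemma EC.1, the expected final count is at least $M(1-e^{-h})\ge M(1-1/h)$. Using $mh^2L=I$, we obtain

$$
v^*\ge(1-\eta)m\cdot h\cdot M(1-1/h)\cdot L=(1-\eta)(1-1/h)^2cI\ge(1-3\eta)cI .
$$

*Step 3: The certificate.* Steps 3–6 assume that the CSP has value at most $\kappa R^{2-r}$.

Let $n_\ell^\beta(\mathbf x)$ be the fraction of resources in block $\beta$ that have fewer than $\ell$ units. Define

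$$
\psi_\ell(n)=\frac{\eta}{3\tau_\ell^2}(3\tau_\ell-n)^2,
$$

$$
G(\mathbf x)=\sum_i(x_i-d)^++\frac2h\sum_ix_i+B\sum_\beta\sum_{\ell=1}^d\psi_\ell\big(n^\beta_\ell(\mathbf x)\big).
$$

The first two sums are separable. The last is a linear combination of a constant and of terms $\mathbb 1(x_i\ge\ell)\mathbb 1(x_{i'}\ge\ell)$, with $i$ and $i'$ in one block and $\ell\le d$. These terms are gates of the added products. Thus $G\in\mathcal G_d$ and $G\ge0$.

Since $c\ge d$, every $n_\ell^\beta$ vanishes at the initial state. As $\psi_\ell(0)=3\eta$,

$$
G(\mathbf c)=(c-d)I+2cI/h+3\eta dI. \tag{EC.1}
$$

We have the identity

$$
\psi_\ell(n+\delta)-\psi_\ell(n)=\frac{\eta}{3\tau_\ell^2}\,\delta\,(2n+\delta-6\tau_\ell).
$$

For $0\le\delta\le1/h$ and $0\le n\le1-\delta$, it implies

$$
\psi_\ell(n+\delta)-\psi_\ell(n)\le
\begin{cases}
-(\eta/\tau_\ell)\,\delta, & \text{if } n<\tau_\ell,\\
(\eta/\tau_\ell^2)\,\delta, & \text{always.}
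\end{cases} \tag{EC.2}
$$

Fix an arbitrary state $\mathbf x$ and a request that is feasible at $\mathbf x$. Consider one of its slices, lying in block $\beta$, and write $n_\ell=n_\ell^\beta(\mathbf x)$. Let $\delta_\ell B$ be the number of resources in the slice that have exactly $\ell$ units. Then $\sum_{\ell=1}^d\delta_\ell\le1/h$, and the sale raises $n_\ell$ by $\delta_\ell$. Define the *gain* of the slice as

$$
\Gamma=\sum_{\ell=1}^d\big[\delta_\ell+\psi_\ell(n_\ell+\delta_\ell)-\psi_\ell(n_\ell)\big].
$$

The price is one per unit. The first sum in $G$ falls by one for each unit taken from a resource with more than $d$ units. The second sum falls by $2L/h=2hB$. Hence the surplus of the request is

$$
B\sum_{s=1}^r\Gamma_s-2hB, \tag{EC.3}
$$

where $\Gamma_s$ is the gain of its $s$-th slice. By (EC.2), every gain satisfies

$$
\Gamma\le(1+\eta/\tau_1^2)/h\le(1+h^2/2)/h\le h. \tag{EC.4}
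$$

*Step 4: Only a few labels can have positive gain.* We assign to each block $\beta$ a list $\Lambda_\beta\subseteq[R]$, depending only on $\mathbf x$, with two properties:

(i) $|\Lambda_\beta|\le4h^2$.

(ii) If $\alpha\notin\Lambda_\beta$, every slice $S(\beta,\alpha,q)$ with no sold-out resource has $\Gamma\le0$.

Suppose first that $n_\ell<\tau_\ell$ for all $\ell\in[d]$. Take $\Lambda_\beta=\emptyset$. Property (ii) follows from (EC.2), because $\eta/\tau_\ell\ge1$.

Otherwise, let $b$ be the least $\ell$ with $n_\ell\ge\tau_\ell$. Let $D$ be the set of resources in $\beta$ with exactly $b-1$ units, and put $\mu=|D|/B$. If $b=1$, then $\mu=n_1\ge\tau_1$. If $b\ge2$, then

$$
\mu=n_b-n_{b-1}\ge\tau_b-\tau_{b-1}\ge\tau_b/2\ge\tau_1 .
$$

In both cases $\mu\ge1/h$. Let $\Lambda_\beta$ consist of the labels $\alpha$ for which some slice $S(\beta,\alpha,q_\alpha)$ contains fewer than $\mu B/(2h)$ elements of $D$.

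To prove (i), draw $\omega$ uniformly from $\beta$ and set $X_\alpha=\mathbb 1(\omega_\alpha=q_\alpha)-1/h$ for $\alpha\in\Lambda_\beta$. These variables are independent, have mean zero, and have variance at most $1/h$. Moreover, $\mathbb E[\mathbb 1_DX_\alpha]\le-\mu/(2h)$. Bessel's inequality gives

$$
\mu=\mathbb E[\mathbb 1_D^2]\ge\sum_{\alpha\in\Lambda_\beta}\frac{(\mathbb E[\mathbb 1_DX_\alpha])^2}{\mathbb E[X_\alpha^2]}\ge|\Lambda_\beta|\,\frac{\mu^2}{4h}.
$$

Thus $|\Lambda_\beta|\le4h/\mu\le4h^2$.

To prove (ii), let $\alpha\notin\Lambda_\beta$. If $b=1$, every slice with label $\alpha$ meets $D$ and so contains a sold-out resource. There is then nothing to prove. If $b\ge2$, every such slice has $\delta_{b-1}\ge\mu/(2h)\ge\tau_b/(4h)$. Apply the first case of (EC.2) for $\ell<b$ and the second for $\ell\ge b$. This yields

$$
\Gamma\le\frac{1+\eta/\tau_b^2}{h}-\frac{\eta}{\tau_{b-1}}\cdot\frac{\tau_b}{4h}=\frac{1-\eta/\tau_b^2}{h}\le0 .
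$$

The equality uses $\tau_{b-1}=\tau_b^3/8$, and the last inequality uses $\tau_b^2\le\eta$.

*Step 5: Few requests match three lists.* Call a draw *bad* if $e$ accepts its labels and $\alpha_s\in\Lambda_{\beta_s}$ for at least three positions $s$. Let $\pi$ be the probability of a bad draw.

Construct a random labeling as follows. Each variable independently picks one of its blocks uniformly. With probability $1/2$, it takes a uniform label from $[R]$. Otherwise it takes a uniform label from that block's list, or from $[R]$ if the list is empty.

Given the blocks, every label has probability at least $1/(2R)$. By (i), every listed label has probability at least $1/(8h^2)$. So any given bad tuple of a constraint is produced with probability at least

$$
(8h^2)^{-3}(2R)^{3-r}=2^{-r-6}h^{-6}R^{3-r}.
$$

The variables of a constraint are distinct, so their chosen blocks are distributed as in Step 1. For a uniformly random constraint, the expected number of bad tuples is therefore $R^r\pi$. Producing different tuples are disjoint events, and each of them satisfies the constraint. Comparing with the value of the CSP, we find

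$$
2^{-r-6}h^{-6}R^{3}\pi\le\kappa R^{2-r}.
$$

By the choice of $R$, this gives $\pi\le h^{-r-4}R^{-r}$.

*Step 6: The bound on $z_d$.* By (ii), (EC.3), and (EC.4), a feasible request that is not bad has surplus at most $2hB-2hB=0$. A feasible bad request has surplus at most $rhB$. Since $\mathbf x$ was arbitrary, $\mathcal T_tG\le G+\Delta$ everywhere, with

$$
\Delta=rhB\cdot h^{-r-4}R^{-r},\qquad T\Delta=cmrB=cI/h .
$$

Lemma 1 and (EC.1) now give

$$
z_d\le(c-d)I+3cI/h+3\eta dI\le(c-d+6c\eta)I\le(c-d+\varepsilon)I .
$$

Together with Step 2 and Theorem EC.1, this proves part (b).

*Step 7: The gap instance.* Take $r$ variables and $m=R^r$ constraints, one for each label tuple and accepting only that tuple. The value is $R^{-r}\le\kappa R^{2-r}$, so Step 6 applies.

In each period, every resource is requested with the same probability $\rho=R^{-r}/(mh^2)$. Since prices are one per unit, $\sum_j\lambda_{t,j}f_j=I\rho$.

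Fix any price split, and accept every request in each single-resource problem. Each resource then has stock in period $t$ with the same probability $P_t=\Pr(\mathrm{Bin}(t-1,\rho)<c)$. The total revenue is

$$
\sum_tP_t\,I\rho=I\,\mathbb E\min\{\mathrm{Bin}(T,\rho),c\},
$$

whatever the split. We have $T\rho/c=h^{r+1}\ge h$. So (2) and Lemma EC.1 give $z_P\ge(1-e^{-h})cI\ge(1-\varepsilon)cI$. This proves part (a). $\square$

### EC.1.5. Proof of Corollary 1

For $d<c$, Theorem 1 gives $z_d\le z_P\le\frac{c}{c-d}z_d$. Theorem 2(a) gives instances with $z_P/z_d\ge(1-\varepsilon)c/(c-d+\varepsilon)$. As $\varepsilon\to0$, this tends to $c/(c-d)$, or to infinity if $d=c$.

For any $\gamma$ below this limit, choose $\varepsilon$ with $\gamma(c-d+\varepsilon)<(1-\varepsilon)c$. Since $z_d\ge v^*$, an approximation within a factor $\gamma$ would distinguish the two cases of Theorem 2(b). $\square$

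### EC.1.6. Proof of Proposition 2

The SPL bound is at most the deterministic linear programming bound (Adelman 2007). The latter is at most $(L+1)v^*$ (Ma et al. 2020, Ma et al. 2024). Since $v^*\le z_1\le z_P$, the first claim follows.

Lee et al. (2024) show that, for every $\varepsilon>0$ and all large $k$, the maximum size of a packing of $k$-element sets cannot be approximated within a factor $k/(12+\varepsilon)$ in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Given sets $S_1,\dots,S_n$ of size $L-1$, let $\mathrm{OPT}$ be the maximum size of a packing. It suffices to construct an instance with $z_1=\mathrm{OPT}$.

Create a resource for each element and a marker resource $o_j$ for each set. Product $j$ uses $S_j\cup\{o_j\}$, has price 1, and is requested with certainty in period $j$. Add all one- and two-resource products, with no demand. Then $v^*=\mathrm{OPT}$.

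Write $\bar x_i=1-x_i$ and define

$$
G(\mathbf x)=\mathrm{OPT}-\sum_j\bar x_{o_j}+\sum_{j<j':\,S_j\cap S_{j'}\ne\emptyset}\bar x_{o_j}\bar x_{o_{j'}}+\sum_j\sum_{i\in S_j}\bar x_{o_j}x_i .
$$

This function is quadratic, so it lies in $\mathcal G_1$. It is nonnegative, because a family of sets with $P$ intersecting pairs has at most $\mathrm{OPT}+P$ members.

Suppose product $j$ is sold. The first sum rises by one. The second rises by one for each $j'$ whose marker is gone and whose set meets $S_j$. For each such $j'$, the third sum loses at least one term, since the elements of $S_j\cap S_{j'}$ have just been consumed. The terms of the third sum with index $j$ are zero both before and after the sale.

Hence $G$ falls by at least the price. Lemma 1 with $\Delta=0$ gives $z_1\le G(\mathbf 1)=\mathrm{OPT}$. $\square$

### EC.1.7. Proof of Theorem 3

*Step 1: The instance.* Let $H$ be a graph on $[n]$ with edge set $E$ and weights $w_1,\dots,w_n\ge0$. Let $\alpha(\mathbf w)$ be the maximum weight of a stable set, and put $w_0=\sum_{s=1}^nw_s$.

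Take $N=4n+2$ spokes. Select inbound legs $p_0,\dots,p_n,p'_1,\dots,p'_n$ and outbound legs $q_0,\dots,q_n,q'_1,\dots,q'_n$, all on different spokes. Every pair of a selected inbound leg and a selected outbound leg is then a product.

Let $\lambda=1/(2(n+1)^2)$. The following products have demand, each in a single period. All other products have no demand and price zero.

| Period | Products | Probability of each | Price |
|---|---|---|---|
| 1 | $(p_s,q_{s'})$ for $0\le s,s'\le n$ with $\{s,s'\}\notin E$, including $s=s'$ | $\lambda$ | $w_s+w_{s'}$ |
| 2 | $(p'_s,q'_s)$ for $s\in[n]$ | $1/n$ | $w_s$ |
| 3 | $(p'_s,q_0)$, $(p'_s,q_s)$, $(p_0,q'_s)$, $(p_s,q'_s)$ for $s\in[n]$ | $1/(4n)$ | $4nw_s$ |

Write $\bar x=1-x$. The space $\mathcal G_1$ is spanned by the constant 1, the functions $\bar x_i$, and the products $\bar x_i\bar x_{i'}$ over two-leg itineraries $(i,i')$. We will show that

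$$
z_1=4w_0+\frac{\lambda}{n}\,\alpha(\mathbf w). \tag{EC.5}
$$

The last-period value function lies in $\mathcal G_1$:

$$
v_3(\mathbf x)=\sum_{s=1}^nw_s\big[x_{p'_s}(x_{q_0}+x_{q_s})+x_{q'_s}(x_{p_0}+x_{p_s})\big].
$$

Selling $(p'_s,q'_s)$ in period 2 has surplus $w_s(1-x_{p_0}-x_{q_0}-x_{p_s}-x_{q_s})$. Therefore $v_2=v_3+Q$, where

$$
Q(\mathbf x)=\frac1n\sum_{s=1}^nw_s\,x_{p'_s}x_{q'_s}\,\bar x_{p_0}\bar x_{q_0}\bar x_{p_s}\bar x_{q_s}.
$$

Also, $v_3(\mathbf 1)=4w_0$, and the price of each period-1 product $j$ equals $v_3(\mathbf 1)-v_3(\mathbf 1-\mathbf a^j)$.

*Step 2: Upper bound.* Take $g_3=v_3$ and

$$
g_2(\mathbf x)=v_3(\mathbf x)+\frac{\alpha(\mathbf w)}n\,\bar x_{p_0}\bar x_{q_0}+\frac{w_0}n\sum_{(s,s'):\,\{s,s'\}\in E}\bar x_{p_s}\bar x_{q_{s'}} .
$$

If some term of the last sum is nonzero, then $g_2-v_3\ge w_0/n\ge Q$. Otherwise, the indices $s\in[n]$ with $x_{p_s}=x_{q_s}=0$ form a stable set, and again $g_2-v_3\ge Q$. Thus $g_2\ge v_2=\mathcal T_2g_3$.

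At state $\mathbf 1$, the period-1 surplus with respect to $g_2$ is $\alpha(\mathbf w)/n$ for $(p_0,q_0)$. It is zero for every other product with demand. So the constant $g_1=4w_0+\lambda\alpha(\mathbf w)/n$ completes a feasible solution.

*Step 3: Lower bound.* Let $S$ be a maximum-weight stable set together with the index 0, and let $k=|S|$. In period 1, accept exactly the products $(p_s,q_{s'})$ with $s,s'\in S$. Let $\mathrm{Rev}$ be the expected revenue in that period, and let $X$ be the resulting state. By the choice of prices, $\mathrm{Rev}+\mathbb Ev_3(X)=4w_0$.

Define another random state $X'$ as follows.

- With probability $\lambda$, exactly the $2k$ legs $p_s,q_s$ with $s\in S$ are sold out.
- For each of these $2k$ legs, with probability $(k-1)\lambda$, that leg alone is sold out.
- Otherwise, $X'=\mathbf 1$.

This is a valid distribution because $\lambda(1+2k(k-1))\le2k^2\lambda\le1$.

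Under both $X$ and $X'$, each of the $2k$ legs is sold out with probability $k\lambda$. Each pair $(p_s,q_{s'})$ of them is sold out with probability $\lambda$, and no other leg is ever sold out. Hence $\mathbb Eg(X)=\mathbb Eg(X')$ for every $g\in\mathcal G_1$.

Any feasible solution has $g_2\ge v_2=v_3+Q$, so

$$
\begin{aligned}
g_1(\mathbf 1)&\ge\mathrm{Rev}+\mathbb Eg_2(X)=\mathrm{Rev}+\mathbb Eg_2(X')\\
&\ge\mathrm{Rev}+\mathbb Ev_3(X')+\mathbb EQ(X')=4w_0+\frac\lambda n\,\alpha(\mathbf w).
\end{aligned}
$$

This proves (EC.5). With unit weights, $z_1$ determines the stability number of $H$, and all numbers in the instance are polynomially bounded. Part (a) follows.

*Step 4: Size of reduced programs.* The arrival probabilities depend only on $H$, and the prices are linear in $\mathbf w$. Given a reduced program $(Y,\Pi)$, equations (4) and (EC.5) therefore provide an affine map $\mathbf u:Y\to\mathbb R^n$ such that

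$$
\max_{\mathbf y\in Y}\mathbf w^\top\mathbf u(\mathbf y)=\alpha(\mathbf w)\qquad\text{for all }\mathbf w\ge\mathbf 0 .
$$

Let $\mathrm{STAB}(H)$ be the stable set polytope of $H$. The polyhedra $\mathbf u(Y)-\mathbb R^n_+$ and $\mathrm{STAB}(H)-\mathbb R_+^n$ have the same support function, so they coincide. Intersecting with $\mathbb R^n_+$ gives

$$
\mathrm{STAB}(H)=\{\boldsymbol\xi:\ \mathbf 0\le\boldsymbol\xi\le\mathbf u(\mathbf y)\text{ for some }\mathbf y\in Y\}.
$$

This extended formulation has only $2n$ more inequalities than $Y$. Göös et al. (2018) exhibit $n$-vertex graphs, for infinitely many $n$, whose stable set polytopes require $2^{\Omega(n/\log n)}$ inequalities in every extended formulation. Since $N=4n+2$, part (b) follows. $\square$
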